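# The Exact Exponential Rate of TensorSketch with Real and Complex Signs

Claude

*Autonomous unpublished manuscript*

## Abstract

`TensorSketch` (Pham & Pagh, 2013) compresses the features of the degree-$p$ polynomial kernel into $D$ coordinates. A variance argument shows that $D\approx 3^pk^2/\delta$ coordinates preserve the kernel matrix of $k$ points with probability $1-\delta$. Recent work lowers the base in the variance bound from $3$ to $2$ by using fourth roots of unity as signs. We ask whether complex signs lower the dimension that is actually needed. For fixed distortion and all $k$ and $D$, we show that the worst-case failure probability is
$$\min\Big\{1,\ \frac{k^2}{D}+\min_{1\le t\le5}\frac{\Gamma(1+t)^p\,k^t}{D^{t-1}}\Big\}$$
up to a factor $e^{O(\sqrt{p\log p})}$. This holds for real signs and for roots of unity of every order. The required dimension is therefore $c^{\,p}e^{o(p)}k^2/\delta$, with an explicit base $c$ that does not depend on the signs. For constant $k$ and $\delta$ the base is $e^{1-\gamma}\approx1.526$, where $\gamma$ is Euler's constant. It reaches $2$ at a single growth rate of $k/\delta$, and it equals $1$ once $k/\delta\ge4.87^p$.

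## 1 Introduction

The polynomial kernel $\langle x,y\rangle^p$ is the inner product of the tensors $x^{\otimes p}$ and $y^{\otimes p}$, which are usually too large to store. `TensorSketch` (Pham & Pagh, 2013) compresses them by convolving $p$ independent copies of `CountSketch` (Charikar et al., 2004). Its guarantees deteriorate exponentially with the degree. Avron et al. (2014) proved that $D\ge(2+3^p)k^2/(\varepsilon^2\delta)$ suffices to embed a $k$-dimensional subspace with distortion $\varepsilon$ and failure probability $\delta$.

Anonymous (n.d.) replaces the signs $\pm1$ by fourth roots of unity and improves the variance bound from $3^p/D$ to $2^p/D$. However, the estimator is heavy-tailed, so its variance may be governed by events that almost never occur. A variance bound does not tell us at which dimension either sketch begins to work, or whether the complex one begins earlier. We answer both questions at the exponential scale. Our contributions are the following.

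- **Failure probability.** We give upper and lower bounds that match up to a factor subexponential in $p$. They are uniform in $k$, in $D$ and in the order of the roots of unity (Theorem 1).
- **Sketching dimension.** We compute the exact base of the exponential overhead over $k^2/\delta$ (Corollary 2). Even for real signs it never exceeds $2$, and it is smaller than $2$ except at one point.
- **Large subspaces.** For $k\ge4.87^p$ the exponential overhead disappears, and $D=p^{O(\log p)}k^2/\delta$ suffices (Remark 8).

**Intuition behind our approach:** At frequency $f$, the Fourier transform of a `CountSketch` multiplies coordinate $u$ by $s(u)e^{2\pi ifh(u)/D}$. For all but $O(p)$ frequencies this phase is nearly uniform on the circle, whatever the sign $s(u)$ is. In this sense the real sketch is already complex.

The sketch can then fail for two reasons. Two important coordinates may collide, which gives the term $k^2/D$. Or the mass may be spread badly over the frequencies, which gives the Gamma term. The main work is to show that these two risks add, whereas the variance bound multiplies them.

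**Implications of our results:** The original real `TensorSketch` is exponentially better than its known guarantees. Changing the signs can improve its worst-case failure probability by at most $e^{O(\sqrt{p\log p})}$. The results concern high degree, and they do not rule out useful gains from complex signs at small $p$.

**Organization of the paper:** Section 2 discusses earlier work and Section 3 fixes definitions. Section 4 states and proves the results, and Section 5 lists open questions. Appendix A proves the matrix moment inequality behind the upper bound.

## 2 Related Work

The variance bounds of Pham & Pagh (2013; 2025) and Avron et al. (2014) have base $3$. Those of Anonymous (n.d.) and of the complex-to-real variant of Sharma et al. (2026) have base $2$. In the other direction, Ahle et al. (2020, Appendix A.3) show that the real sketch has relative variance at least $3^p/(2D^2)-1$, and deduce a lower bound for exponentially small $\delta$. They also construct a different, recursive sketch whose dimension is polynomial in $p$. The collision argument for the need for $k^2$ rows is standard (Nelson & Nguyen, 2013).

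Theorem 15 of Anonymous (n.d.) asserts a degree-free tail bound, on the grounds that `TensorSketch` is distributed as a `CountSketch`. The composite hash function is not fully independent, and our Theorem 9 shows that this assertion cannot hold.

Sketches with independent tensor-product rows are better understood. Their variance has base $3$ over the reals and $2$ over the complex numbers (Wacker et al., 2024; Meyer & Avron, 2026). Wacker et al. (2023) bound higher moments by applying Khintchine's inequality one factor at a time. Beretta & Musco (2026) obtain subspace embeddings by bounding the largest row and applying matrix Chernoff. We use both the factor-by-factor bound and the largest row, but matrix Chernoff is unavailable because our rows are dependent. For independent terms, the threshold $e^{(1-\gamma)p}$ is an instance of the transition in the random energy model (Derrida, 1981; Ben Arous et al., 2005).

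Matrix Rosenthal inequalities are due to Junge & Xu (2008), and Minsker & Wei (2019) treat matrix U-statistics. We apply such an inequality $p$ times in succession, so we need its leading constant to be close to $1$. Sharp scalar inequalities are known (Pinelis, 2015). We prove the matrix version that we need.

## 3 Preliminaries

**Notation:** We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_r$ for the Schatten $r$-norm, so $\|\cdot\|_2$ is the Frobenius norm. Throughout, $p\ge2$, $0<\varepsilon\le1/2$ and $\omega=e^{2\pi i/D}$. Put $g(t)=\log\Gamma(1+t)$. Then $g(1)=0$, $g'(1)=1-\gamma$, and $0<g''<2$ on $[0,\infty)$. Also $g(5)<3g'(5)$, the two sides being $4.78\ldots$ and $5.11\ldots$.

**Definition 1** (`TensorSketch` with $q$-th roots of unity). Let $q\ge2$. For $j\in[p]$ and $u\in[d]$, let $h_j(u)$ be uniform in $\mathbb Z_D$ and let $s_j(u)$ be a uniform $q$-th root of unity, all independent. The map $S:(\mathbb C^d)^{\otimes p}\to\mathbb C^D$ is given by
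$$S(e_{u_1}\otimes\dots\otimes e_{u_p})=s_1(u_1)\cdots s_p(u_p)\;e_{h_1(u_1)+\dots+h_p(u_p)}.$$
The real sketch is the case $q=2$, and the sketch of Anonymous (n.d.) is the case $q=4$.

**Definition 2** (Failure probability). Let the columns of $U$ be an orthonormal basis of a subspace $V$. We say that $S$ *fails on* $V$ if $\|U^*S^*SU-I\|>\varepsilon$. Let $\delta_q(p,k,D)$ be the supremum, over $d$ and $x_1,\dots,x_k\in\mathbb R^d$, of the probability that $S$ fails on the complex span of $x_1^{\otimes p},\dots,x_k^{\otimes p}$.

Success means exactly that $(1-\varepsilon)K\preceq\widehat K\preceq(1+\varepsilon)K$, where $K$ is the kernel matrix and $\widehat K$ is the Gram matrix of the sketches.

**Definition 3** (Partial sketches in the Fourier domain). Put $\xi_{j,f}(u)=s_j(u)\omega^{fh_j(u)}$ for $f\in\mathbb Z_D$. For a matrix $M$ with $d^m$ rows, write $M^{(u)}=(e_u^\top\otimes I)M$. Define
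$$M_{0,f}=D^{-1/2}U,\qquad M_{j,f}=\sum_u\xi_{j,f}(u)M_{j-1,f}^{(u)},\qquad G_j=\sum_fM_{j,f}^*M_{j,f}.$$
Then $M_{p,f}$ is row $f$ of the unitary Fourier transform of $SU$. Hence $G_0=I$ and $G_p=U^*S^*SU$.

We use two moment bounds. For independent centered $\xi_u$ of modulus one and vectors $v_u$, direct expansion gives
$$\mathbb E\Big\|\sum_u\xi_uv_u\Big\|_2^2=\sum_u\|v_u\|_2^2,\qquad\mathbb E\Big\|\sum_u\xi_uv_u\Big\|_2^4\le3\Big(\sum_u\|v_u\|_2^2\Big)^2.\tag{1}$$
If the $\xi_u$ are uniform on the unit circle, then for every real $t\ge1$,
$$\mathbb E\Big\|\sum_u\xi_uv_u\Big\|_2^{2t}\le\Gamma(1+t)\Big(\sum_u\|v_u\|_2^2\Big)^t.\tag{2}$$
For scalars, (2) is the sharp Khintchine inequality for Steinhaus variables (Baernstein & Culverhouse, 2002; König & Kwapień, 2001). The vector case follows by Minkowski's inequality in $L^t$ over the coordinates.

## 4 Analysis of Real and Complex `TensorSketch`

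### 4.1 Failure Probability and Sketching Dimension

This subsection states the main results. Their proofs are completed in Section 4.4.

**Theorem 1** (Worst-case failure probability). *Let*
$$\Theta=\min_{1\le t\le5}\Gamma(1+t)^pk^tD^{1-t},\qquad F=\min\{1,\ k^2/D+\Theta\}.$$
*There is a constant $C$, depending only on $\varepsilon$, such that for all $p,q\ge2$ and $k,D\ge1$,*
$$e^{-C\sqrt p}\,F\le\delta_q(p,k,D)\le e^{C\sqrt{p\log p}}\,F.$$
*The upper bound holds for every $k$-dimensional subspace of symmetric tensors. For $k=1$ it holds for every tensor.*

For $\kappa\ge0$, define
$$\lambda(\kappa)=\inf_{1<t\le5}\frac{\kappa+g(t)}{t-1},\qquad c(\kappa)=\max\{1,\ e^{\lambda(\kappa)-\kappa}\}.$$

**Corollary 2** (Exact exponential rate). *Let $k$ and $\delta\le1/25$ depend on $p$, with $p^{-1}\log(k/\delta)\to\kappa<\infty$. Fix $\alpha>0$. For all large $p$ and every $q\ge2$,*
$$\delta_q(p,k,D)\le\delta\quad\text{if }D\ge e^{\alpha p}c(\kappa)^p\,k^2/\delta,$$
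$$\delta_q(p,k,D)>\delta\quad\text{if }D\le e^{-\alpha p}c(\kappa)^p\,k^2/\delta.$$

**Remark 3** (Comparison with the variance bounds). Convexity of $g$ gives $\lambda(0)=1-\gamma$. The choice $t=2$ gives $c(\kappa)\le2$, with equality only at $\kappa=g'(2)-\log2$. Finally, $c(\kappa)=1$ exactly when $\kappa\ge\min_{2<t\le5}g(t)/(t-2)=1.582\ldots$. Table 1 lists some values.

| $k/\delta$ | $e^{o(p)}$ | $1.258^p$ | $2.055^p$ | $3.820^p$ | $\ge4.87^p$ |
|---|---|---|---|---|---|
| Variance bound, real signs | 3 | 3 | 3 | 3 | 3 |
| Variance bound, fourth roots | 2 | 2 | 2 | 2 | 2 |
| True base, every $q\ge2$ | **1.526** | **2** | **1.709** | **1.180** | **1** |

Table 1: **Base of the exponential overhead over $k^2/\delta$.** Decimals are rounded.

### 4.2 Upper Bound

In this subsection we bound the failure probability on an arbitrary subspace in terms of a weighted count of harmful collisions.

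Let $\mathcal N_m$ be the set of Kronecker products of $m$ factors, each equal to $I_d$ or to some $e_ue_v^\top$ with $u\ne v$. The *support* of $N\in\mathcal N_m$ is the set of positions of its non-identity factors. For a fixed support $J$, each $M^*NM$ has the form $M_u^*M_v$, where $M_u$, $u\in[d]^J$, are the row blocks of $M$. Therefore
$$\sum_{N\text{ with support }J}\|M^*NM\|_2^2\le\|M\|_2^4.\tag{3}$$
Define $\Phi_r(V)=\sum_{N\in\mathcal N_p}\|U^*NU\|_r^r$.

**Theorem 4** (Upper bound for a fixed subspace). *There is an absolute constant $C_1$ with the following property. Let $\dim V=k$, let $r\ge4$ be even, let $t\ge1$, and put $\tau=(rp)^{-C_1r}3^{-4p/r}$. Then*
$$\Pr[S\text{ fails on }V]\le3p\Big(\frac{2p}\varepsilon\Big)^r\frac{\Phi_r(V)+k^2}D+\frac{7pk}{\tau D}+\Big(\frac2\tau\Big)^t\frac{\Gamma(1+t)^pk^t}{D^{t-1}}.$$

Three lemmas precede the proof. By (3), $\Phi_2(V)\le2^pk^2$, which is the factor seen in the variance. The first lemma shows that $2^p$ disappears for larger $r$.

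**Lemma 5** (Few collisions matter). *Let $r\ge2+2\log_2p$ be even. If $V$ consists of symmetric tensors, then $\Phi_r(V)\le6k^2$. For arbitrary $V$, $\Phi_r(V)\le2k^r$.*

*Proof.* Let $X,Y$ be symmetric tensors of order two and unit norm, and let $u\ne v$. Put $\alpha_w=2-\mathbf 1[w=u]$ and $\beta_w=2-\mathbf 1[w=v]$. Symmetry gives $\sum_w\alpha_w|X_{uw}|^2\le1$ and $\sum_w\beta_w|Y_{vw}|^2\le1$. Since $\alpha_w\beta_w\ge2$, Cauchy–Schwarz gives $|\sum_w\overline{X_{uw}}Y_{vw}|\le2^{-1/2}$. So the compression of $e_ue_v^\top\otimes I$ to symmetric tensors has norm at most $2^{-1/2}$.

Now let $N$ have support of size $s$, and put $m=\min\{s,p-s\}$. Form $m$ disjoint pairs of positions, each with one position inside the support and one outside. A symmetric $V$ lies in the subspace of tensors that are symmetric within each pair. The compression of $N$ to that subspace is a Kronecker product, so $\|U^*NU\|\le2^{-m/2}$. With (3),
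$$\Phi_r(V)\le k^2\sum_s\binom ps2^{-(r/2-1)\min\{s,p-s\}}\le2k^2(1+2^{1-r/2})^p\le6k^2.$$

For arbitrary $V$, let $\ell(z)$ be the squared norm of row $z\in[d]^p$ of $U$, so that $\sum_z\ell(z)=k$. Suppose $N$ has support $J$ and labels $u,v\in[d]^J$. Then
$$\|U^*NU\|_r\le m_N:=\sum_w\sqrt{\ell(u,w)\ell(v,w)},$$
where $w$ ranges over the indices outside $J$. Expand $m_N^r$ as a sum over tuples $(w_1,\dots,w_r)$.

Say that a position *splits* a tuple if it is constant on each half of the tuple and the two constants differ. After normalization, the weights in the expansion make the $w_i$ independent and identically distributed. A position with marginal law $\pi$ therefore splits with probability $\sum_{x\ne y}(\pi_x\pi_y)^{r/2}\le2^{2-r}\le1/(2p)$. So tuples with no splitting position carry at least half of $m_N^r$.

From such a tuple, form $z\in([d]^p)^r$ by attaching $u$ to the first half and $v$ to the second. Form $z'$ with $u$ and $v$ exchanged. The splitting positions of $z$ are exactly $J$, so $z$ determines both $N$ and the tuple, and so does $z'$. By Cauchy–Schwarz,
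$$\sum_Nm_N^r\le2\sum\sqrt{\ell^{\otimes r}(z)\,\ell^{\otimes r}(z')}\le2k^r.\qquad\square$$

**Lemma 6** (No frequency is heavy). *For $\tau>0$ and $t\ge1$,*
$$\Pr\Big[\max_{0\le j\le p,\ f}\|M_{j,f}\|_2^2>\tau\Big]\le\frac{7pk}{\tau D}+D\,\Gamma(1+t)^p\Big(\frac{2k}{\tau D}\Big)^t.$$

*Proof.* By (1), $(\|M_{j,f}\|_2^2)_j$ is a nonnegative martingale that starts at $k/D$. At most $7p$ elements of $\mathbb Z_D$ have order below $\sqrt{7p}$. By Doob's inequality, each of them contributes at most $k/(\tau D)$.

For any other $f$, the $\xi_{j,f}(u)$ are uniform $n$-th roots of unity for some $n\ge\sqrt{7p}$. Multiplying such a root $\xi$ by an independent $e^{i\phi}$, with $\phi$ uniform on $[-\pi/n,\pi/n]$, gives a uniform point of the circle. Its conditional mean is $\rho\xi$, where $\rho=\frac{\sin(\pi/n)}{\pi/n}$. By Jensen's inequality, (2) holds for these roots with an extra factor $\rho^{-2t}$.

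Moreover $\rho^{2p}\ge1-\pi^2p/(3n^2)\ge1/2$. Applying the inequality $p$ times gives $\mathbb E\|M_{p,f}\|_2^{2t}\le\Gamma(1+t)^p(2k/D)^t$. Doob's inequality and a union bound finish the proof. $\square$

**Lemma 7** (One `CountSketch` step). *Let $r\ge4$ be even and $0<\eta,\tau\le1$. Let $P_{f,u}$ and $Q_{f,u}$, for $f\in\mathbb Z_D$ and $u\in[d]$, be fixed matrices of one shape. Suppose that*
$$\max_f\sum_u\|P_{f,u}\|_2^2\le\tau,\qquad\sum_{f,u}P_{f,u}^*P_{f,u}\preceq2I,$$
*and likewise for $Q$. With $(h,s)$ distributed as $(h_1,s_1)$ and $a\in\mathbb Z_D$, put*
$$B_{uv}(a)=\sum_f\omega^{fa}P_{f,u}^*Q_{f,v},\qquad Z(a)=\sum_{u\ne v}\overline{s(u)}s(v)\,B_{uv}\big(a+h(v)-h(u)\big).$$
*Let $\mu_l=\sum_a\sum_{u\ne v}\|B_{uv}(a)\|_l^l$ and $\nu_0=(r/\eta)^{C_0r^2}\tau^{r/2-1}\mu_2$, where $C_0$ is a suitable absolute constant. Then, for any fixed matrices $T_a$,*
$$\sum_a\mathbb E\|T_a+Z(a)\|_r^r\le(1+\eta)\Big(\sum_a\|T_a\|_r^r+\mu_r\Big)+\nu_0,\tag{4}$$
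$$\mathbb E\|Z(0)\|_r^r\le(2^r\mu_r+\nu_0)/D.\tag{5}$$

*Proof.* See Appendix A.2. $\square$

**Proof of Theorem 4.** The plan is to reveal the $p$ hash functions in order and to follow the collision count of the partly sketched subspace. While no frequency is heavy, Lemma 7 lets this count grow by a factor of only about $1+1/p$ per step. The count in turn controls each increment of the Gram matrix.

For $a\in\mathbb Z_D$ and $N\in\mathcal N_{p-j}$, define
$$R_j(a,N)=\sum_f\omega^{fa}M_{j,f}^*NM_{j,f},\qquad\Psi_j=\sum_{a,N}\|R_j(a,N)\|_r^r.$$
Then $\Psi_0=\Phi_r(V)$ and $R_j(0,I)=G_j$. Definition 3 gives
$$R_j(a,N)=R_{j-1}(a,I\otimes N)+\sum_{u\ne v}\overline{s_j(u)}s_j(v)\,R_{j-1}\big(a+h_j(v)-h_j(u),\ e_ue_v^\top\otimes N\big).$$
The last sum is the matrix $Z(a)$ of Lemma 7, with $P_{f,u}=M^{(u)}_{j-1,f}$ and $Q_{f,u}=NP_{f,u}$.

Let $\mathcal A_j$ be the event that $\max_f\|M_{i,f}\|_2^2\le\tau$ for $0\le i\le j$ and $\|G_i-G_{i-1}\|\le\varepsilon/p$ for $1\le i\le j$. On $\mathcal A_{j-1}$ the hypotheses of Lemma 7 hold, because $\|N\|\le1$ and $G_{j-1}\preceq2I$. We apply the lemma with $\eta=1/p$, conditionally on the first $j-1$ steps.

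**Bounding the remainder.** By Parseval's identity, (3) and (1),
$$\mathbb E\sum_N\mu_2\le D\,2^{p-j+1}\sum_f\mathbb E\|M_{j-1,f}\|_2^4\le2^{p-j+1}3^{j-1}k^2\le3^pk^2.$$
Take $C_1=4C_0+1$. Since $r/2-1\ge r/4$, the definition of $\tau$ gives $\mathbb E\sum_N\nu_0\le k^2/p$.

**Bounding the collision count.** Put $\psi_j=\mathbb E[\Psi_j\mathbf 1_{\mathcal A_j}]$. Sum (4) over $N$, with $T_a=R_{j-1}(a,I\otimes N)$. The terms in parentheses add up to $\Psi_{j-1}$, so
$$\psi_j\le(1+1/p)\psi_{j-1}+k^2/p.$$
Hence $\psi_j\le e\,(\Phi_r(V)+k^2)$ for all $j\le p$.

**Bounding the increments.** Inequality (5) with $N=I$ gives
$$\mathbb E\big[\|G_j-G_{j-1}\|_r^r\mathbf 1_{\mathcal A_{j-1}}\big]\le\frac{2^r\psi_{j-1}+k^2}{D}\le3\cdot2^r\,\frac{\Phi_r(V)+k^2}{D}.$$
If $S$ fails, then either the event of Lemma 6 occurs, or for some $j$ the event $\mathcal A_{j-1}$ holds and $\|G_j-G_{j-1}\|>\varepsilon/p$. Markov's inequality and a union bound prove the theorem. $\square$

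**Remark 8** (Large subspaces). Let $V$ be symmetric, with $k\ge4.87^p$ and $D\ge k^2$. Take $r=2\lceil1+\log_2p\rceil$ and $t=4.4$. Then $1/\tau=e^{O(p/\log p)}$ and $\Gamma(5.4)<4.87^{2.4}$, so the last two terms in Theorem 4 are $O(k^2/D)$. For fixed $\varepsilon$, the failure probability is at most $p^{O(\log p)}k^2/D$.

### 4.3 Lower Bounds

This subsection shows that both risks occur. The hard inputs are sparse vectors, one flat vector, and a tight cluster around a flat vector.

**Theorem 9** (Hard data sets). *Write $\delta_q=\delta_q(p,k,D)$. There is an absolute constant $C$ such that, for every $q\ge2$:*

*(i) $\delta_q\ge\frac18\min\{1,k^2/D\}$.*

*(ii) If $\log D\le(1-\gamma)p-4\sqrt p$, then $\delta_q\ge0.9$.*

*(iii) If $D\ge3$, $t\in[1/2,5]$ and $D/k\le e^{pg'(t)}$, then*
$$\delta_q\ge\tfrac1{24}\min\big\{1,\ e^{-C\sqrt p}\,D\,e^{p(g(t)-tg'(t))}\big\}.$$

*Proof.* Part (i) comes from collisions. In the other parts the central limit theorem makes the Fourier coefficients Gaussian. We then show that the norm collapses in (ii), and that a single frequency is too heavy in (iii).

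**Part (i).** For $k\ge2$, take $x_i=e_i$. The tensors $e_i^{\otimes p}$ fall into independent uniform buckets, and any collision makes $SU$ rank deficient. A collision has probability at least $1-e^{-k^2/(4D)}$, which suffices.

For $k=1$, take $x=(e_1+e_2)/\sqrt2$ and condition on $h_1(1)=h_1(2)$, an event of probability $1/D$. Then $\|Sx^{\otimes p}\|_2^2=(1+\cos\phi)W$, where $e^{i\phi}$ is a uniform $q$-th root of unity and $W$ is independent of $\phi$. Each of the events $1+\cos\phi\ge1.7$ and $1+\cos\phi\le1/2$ has probability at least $1/8$. The first forces failure if $W\ge1$, and the second does if $W<1$.

**Part (ii).** Let $x=m^{-1/2}(e_1+\dots+e_m)$ and $z_{j,f}=\sum_u\xi_{j,f}(u)x_u$. Then
$$\|Sx^{\otimes p}\|_2^2=\frac1D\sum_f\prod_j|z_{j,f}|^2.$$
As $m\to\infty$, each $z_{j,f}$ tends in law to a standard complex or real Gaussian. For $0<t<1$, the moment $\mathbb E|z_{j,f}|^{2t}$ converges too, and in the complex case its limit is $\Gamma(1+t)$. In the real case the limit is no larger. This follows from concavity, because a standard exponential variable is the average of two independent squared real Gaussians.

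Take $t=1-p^{-1/2}$, so that $pg(t)\le1-(1-\gamma)\sqrt p$. Subadditivity of $y\mapsto y^t$ gives
$$\limsup_m\mathbb E\|Sx^{\otimes p}\|_2^{2t}\le D^{1-t}e^{pg(t)}\le e^{-3}.$$
By Markov's inequality, $\limsup_m\Pr[\|Sx^{\otimes p}\|_2^2\ge1/2]\le2e^{-3}<0.1$.

**Part (iii).** Keep $x$ and add the points $x+\eta e_{m+i}$ for $1\le i<k$. As $\eta\to0$, the span of their tensor powers tends to the subspace $V_0$ with orthonormal basis
$$x^{\otimes p},\qquad p^{-1/2}\sum_{j=1}^px^{\otimes(j-1)}\otimes e_{m+i}\otimes x^{\otimes(p-j)}\quad(1\le i<k).$$
Failure is an open condition on the subspace, so $\delta_q\ge\Pr[S\text{ fails on }V_0]$.

Put $y=4pe^{pg'(t)}\ge4pD/k$. Call $f$ *large* if $|z_{1,f}|>1$ and $\prod_{j\ge2}|z_{j,f}|^2>y$. Condition on the hashes and signs of the first $m$ coordinates, and suppose that some $f$ is large. For that $f$,
$$L:=D\|M_{p,f}\|_2^2=\prod_j|z_{j,f}|^2+\frac1p\sum_{i<k}\Big|\sum_j\xi_{j,f}(m+i)\prod_{l\ne j}z_{l,f}\Big|^2.$$
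Here $\mathbb EL\ge ky/p\ge4D$. Also $\mathbb EL^2\le3(\mathbb EL)^2$, by (1) and Minkowski's inequality. By Paley–Zygmund, $L\ge2D$ with probability at least $1/12$. In that case $\|SU\|^2\ge2$ and the sketch fails.

It remains to find a large frequency. There are at least $D/4$ integers with $0<f<D/2$. For any two of them, $\mathbb E\,\xi_{j,f}(u)\xi_{j,f'}(u)=0$ and $\mathbb E\,\xi_{j,f}(u)\overline{\xi_{j,f'}(u)}=\mathbf 1[f=f']$. So the corresponding $z_{j,f}$ converge jointly to independent standard complex Gaussians. In the limit, these frequencies are large independently, each with probability $\pi_0=e^{-1}\Pr[\Sigma>\log y]$. Here $\Sigma$ is a sum of $p-1$ logarithms of independent standard exponentials.

Tilt the law of $\Sigma$ by $e^{t\Sigma}$, and denote the tilted law by $\widetilde\Pr$. Then
$$\Pr[\Sigma>\log y]\ge e^{(p-1)g(t)}y^{-t}e^{-t\sqrt p}\;\widetilde\Pr\big[0<\Sigma-\log y<\sqrt p\big].$$
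The tilted mean is $(p-1)g'(t)=\log y-O(\log p)$, and the tilted variance is $(p-1)g''(t)$. The last probability is therefore bounded below, uniformly in $t\in[1/2,5]$. For large $p$ this is the Berry–Esseen theorem, and for bounded $p$ it follows by compactness.

Thus $\pi_0\ge e^{-O(\sqrt p)}e^{p(g(t)-tg'(t))}$. The limiting probability that some frequency is large is at least $\frac12\min\{1,D\pi_0/4\}$. Multiplying by $1/12$ proves (iii). $\square$

### 4.4 Proofs of the Main Results

**Proof of Theorem 1.** For the upper bound, let $r$ be the least even integer that is at least $\max\{\sqrt{p/\log p},\ 2+2\log_2p\}$. Both $(2p/\varepsilon)^r$ and $1/\tau$ are then $e^{O(\sqrt{p\log p})}$. Apply Theorem 4 and Lemma 5 with the minimizing $t\le5$.

For the lower bound, Theorem 9(i) covers the term $k^2/D$ and the case $D\le2$. Otherwise put $b=p^{-1}\log(D/k)$.

*Case I: $b>g'(5)$.* Since $g(5)<3b$, the choice $t=5$ gives $\Theta\le ke^{p(g(5)-4b)}\le k^2/D$. Part (i) suffices.

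*Case II: $g'(1)\le b\le g'(5)$.* Apply part (iii) with $g'(t)=b$. For this $t$ we have $De^{p(g(t)-tb)}=\Gamma(1+t)^pk^tD^{1-t}\ge\Theta$.

*Case III: $b<g'(1)$.* Either part (ii) applies, or part (iii) with $t=1$ gives $\delta_q\ge e^{-O(\sqrt p)}$. $\square$

**Proof of Corollary 2.** Again put $b=p^{-1}\log(D/k)$, and note that
$$\delta^{-1}\Gamma(1+t)^pk^tD^{1-t}=\exp\big(p\,[\kappa+g(t)-(t-1)b]+o(p)\big).\tag{6}$$
In the first claim, $k^2/D\le e^{-\alpha p}\delta$ and $b\ge\lambda(\kappa)+\alpha-o(1)$. For a suitable fixed $t\in(1,5]$, the quantity (6) is then exponentially small. Theorem 1 gives the claim.

Suppose that the second claim fails for infinitely many $p$. Pass to a subsequence on which $\delta_q\le\delta$ and $b\to b_\infty<\max\{\kappa,\lambda(\kappa)\}$. Theorem 9(i) gives $k^2/D\le8\delta$, so $D\ge3$ and $\kappa\le b_\infty<\lambda(\kappa)$. Taking $t=5$ in the definition of $\lambda$ shows that $b_\infty<g(5)/3<g'(5)$.

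If $b_\infty\ge1-\gamma$, apply Theorem 9(iii) with $g'(t)=b$. These values of $t$ tend to some $t_\infty\ge1$, and the bracket in (6) has a positive limit. For $t_\infty>1$ this follows from $b_\infty<\lambda(\kappa)$. For $t_\infty=1$ the limit is $\kappa$, which is positive because $\lambda(0)=1-\gamma$. Thus $\delta_q>\delta$ for large $p$, a contradiction.

If $b_\infty<1-\gamma$, fix $t\in[1/2,1)$ with $g'(t)>b_\infty$. The function $g(t)-tg'(t)$ is strictly decreasing, so its value here exceeds $-(1-\gamma)$. Theorem 9(ii) forces $\log D>(1-\gamma)p-4\sqrt p$. Theorem 9(iii) then gives $\delta_q\ge1/24>\delta$ for large $p$, again a contradiction. $\square$

## 5 Conclusion

We determined the exponential rate of the dimension that `TensorSketch` needs for the polynomial kernel. The rate is the same for real and complex signs, and it lies below the complex variance bound except at one point. Three questions remain.

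- Does Theorem 1 hold for arbitrary non-symmetric subspaces of exponential dimension, up to a factor $e^{o(p)}$? By Theorem 4, it would suffice to prove $\Phi_r(V)\le e^{o(p)}k^2$ for $r\approx\sqrt p$.
- The upper bound uses fully independent hash functions, whereas variance bounds need only four-wise independence. How much independence is necessary?
- What is the correct subexponential factor, and how does it depend on $\varepsilon$?

## References

T. D. Ahle, M. Kapralov, J. B. T. Knudsen, R. Pagh, A. Velingker, D. P. Woodruff, and A. Zandieh. Oblivious sketching of high-degree polynomial kernels. *SODA*, 2020. arXiv:1909.01410.

Anonymous. Variance reduction in sketching algorithms via complex random variables. Manuscript under review, n.d.

H. Avron, H. L. Nguyen, and D. P. Woodruff. Subspace embeddings for the polynomial kernel. *NIPS*, 2014.

A. Baernstein II and R. C. Culverhouse. Majorization of sequences, sharp vector Khinchin inequalities, and bisubharmonic functions. *Studia Mathematica*, 152, 2002.

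G. Ben Arous, L. V. Bogachev, and S. A. Molchanov. Limit theorems for sums of random exponentials. *Probability Theory and Related Fields*, 132, 2005.

L. Beretta and C. Musco. A tight analysis of Khatri-Rao oblivious subspace embeddings. arXiv:2608.28094, 2026.

M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. *Theoretical Computer Science*, 312, 2004.

B. Derrida. Random-energy model: An exactly solvable model of disordered systems. *Physical Review B*, 24, 1981.

M. Junge and Q. Xu. Noncommutative Burkholder/Rosenthal inequalities II: Applications. *Israel Journal of Mathematics*, 167, 2008.

H. König and S. Kwapień. Best Khintchine type inequalities for sums of independent, rotationally invariant random vectors. *Positivity*, 5, 2001.

R. A. Meyer and H. Avron. Hutchinson's estimator is bad at Kronecker-trace-estimation. *SIAM Journal on Matrix Analysis and Applications*, 47, 2026.

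S. Minsker and X. Wei. Moment inequalities for matrix-valued U-statistics of order 2. *Electronic Journal of Probability*, 24, 2019.

J. Nelson and H. L. Nguyen. Sparsity lower bounds for dimensionality reducing maps. *STOC*, 2013.

N. Pham and R. Pagh. Fast and scalable polynomial kernels via explicit feature maps. *KDD*, 2013.

N. Pham and R. Pagh. Tensor Sketch: Fast and scalable polynomial kernel approximation. arXiv:2505.08146, 2025.

I. Pinelis. Exact Rosenthal-type bounds. *Annals of Probability*, 43, 2015.

A. Sharma, M. A. Khan, R. Pratap, and K. Kang. Improving TensorSketch using complex random variables. arXiv:2608.10523, 2026.

J. Wacker, R. Ohana, and M. Filippone. Complex-to-real sketches for tensor products with applications to the polynomial kernel. *AISTATS*, 2023.

J. Wacker, M. Kanagawa, and M. Filippone. Improved random features for dot product kernels. *JMLR*, 25, 2024.

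## A Proofs of supporting lemmas

Throughout this appendix, $r\ge4$ is even and $0<\eta\le1$. The symbol $\Lambda$ denotes a factor $(r/\eta)^{O(r^2)}$ that may change from line to line.

### A.1 A Rosenthal inequality with leading constant near one

For matrices $T,X$ of one shape, put
$$A(T,X)=\operatorname{tr}\big[(TT^*)^{r/2-1}XX^*\big]+\operatorname{tr}\big[(T^*T)^{r/2-1}X^*X\big],\qquad c_0=(4r/\eta)^r.$$

**Lemma 10.** *There is a real-linear functional $L_T$ such that $|L_T(X)|\le\eta\|T\|_r^r+c_0A(T,X)$ and*
$$\|T+X\|_r^r\le\|T\|_r^r+L_T(X)+(1+\eta)\|X\|_r^r+c_0A(T,X).$$

*Proof.* Replace each matrix $Y$ by its Hermitian dilation $\left(\begin{smallmatrix}0&Y\\Y^*&0\end{smallmatrix}\right)$. This doubles $\|Y\|_r^r$ and turns $A(T,X)$ into $A:=\operatorname{tr}T^{r-2}X^2$. So it suffices to treat Hermitian matrices with this $A$. By continuity we may take $T$ invertible and $X\ne0$. Put $B=\operatorname{tr}X^r$ and $y=(A/B)^{1/(r-2)}$.

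Expand $\operatorname{tr}(T+X)^r$ into words. The linear term satisfies
$$r|\operatorname{tr}T^{r-1}X|\le r(A\operatorname{tr}T^r)^{1/2}\le\eta\operatorname{tr}T^r+c_0A.$$

Up to rotation, a word with $n\ge2$ letters $X$ is $XT^{a_1}\cdots XT^{a_n}$, where $\sum_ia_i=r-n$. With cyclic indices, set
$$\theta_i=\frac{a_{i-1}+a_i}{r-2}\in[0,1],\qquad\frac1{r_i}=\frac{\theta_i}2+\frac{1-\theta_i}r.$$
Then $\sum_i1/r_i=1$. Write $T^a=|T|^{a/2}(\operatorname{sign}T)^a|T|^{a/2}$. Hölder's inequality bounds the modulus of the trace by
$$\prod_i\big\||T|^{a_{i-1}/2}X|T|^{a_i/2}\big\|_{r_i}.$$

For $\theta_i>0$, consider $H(z)=|T|^{\alpha z}X|T|^{\beta z}$ with $\alpha=a_{i-1}/(2\theta_i)$ and $\beta=a_i/(2\theta_i)$, so that $\alpha+\beta=r/2-1$. On $\operatorname{Re}z=0$ we have $\|H(z)\|_r=B^{1/r}$. On $\operatorname{Re}z=1$ we have $\|H(z)\|_2^2\le A$, by the weighted AM–GM inequality in an eigenbasis of $T$. The three-lines theorem for Schatten norms bounds the $i$-th factor by $A^{\theta_i/2}B^{(1-\theta_i)/r}$. This bound is trivial when $\theta_i=0$. Multiplying, the word contributes at most $By^{r-n}$.

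The words with $2\le n<r$ therefore contribute at most $B\sum_{l=1}^{r-2}\binom rly^l$. If $y\le\eta/(2r)$, this is at most $\eta B$. Otherwise, using $B=Ay^{2-r}$, it is at most $2^r(2r/\eta)^rA=c_0A$. $\square$

**Lemma 11.** *Let $T$ be fixed, and let $X_1,\dots,X_n$ be independent, centered, bounded random matrices. Put*
$$\sigma=\operatorname{tr}\Big(\sum_i\mathbb EX_iX_i^*\Big)^{r/2}+\operatorname{tr}\Big(\sum_i\mathbb EX_i^*X_i\Big)^{r/2}.$$
*Then*
$$\mathbb E\Big\|T+\sum_iX_i\Big\|_r^r\le(1+\eta)\Big(\|T\|_r^r+\sum_i\mathbb E\|X_i\|_r^r\Big)+\Lambda\sigma.$$

*Proof.* As in Lindeberg's method, we remove the summands one at a time. Each is exchanged for a deterministic border. For a single centered $X$, let
$$T'=\begin{pmatrix}T&(c_0\mathbb EXX^*)^{1/2}\\(c_0\mathbb EX^*X)^{1/2}&0\end{pmatrix}.$$
Keeping only the first block row and using convexity of the trace power gives
$$\|T'\|_r^r\ge\operatorname{tr}(TT^*+c_0\mathbb EXX^*)^{r/2}\ge\|T\|_r^r+\tfrac r2c_0\operatorname{tr}\big[(TT^*)^{r/2-1}\mathbb EXX^*\big].$$
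Averaging with the analogous bound for the first block column gives $\|T'\|_r^r\ge\|T\|_r^r+c_0\mathbb EA(T,X)$. Since $\mathbb EL_T(X)=0$, Lemma 10 yields
$$\mathbb E\|T+X\|_r^r\le\|T'\|_r^r+(1+\eta)\mathbb E\|X\|_r^r.$$

Apply this to $X_n,\dots,X_1$ in turn, conditioning on the remaining summands and padding them with zeros. The final matrix is the padded $T$ plus two borders $E_1$ and $E_2$. Up to zero padding, $E_1E_1^*=c_0\sum_i\mathbb EX_iX_i^*$ and $E_2^*E_2=c_0\sum_i\mathbb EX_i^*X_i$. Its Schatten norm is thus at most $\|T\|_r+2c_0^{1/2}\sigma^{1/r}$. Conclude with the inequality $(x+y)^r\le(1+\eta)x^r+(3r/\eta)^ry^r$ for $x,y\ge0$. $\square$

### A.2 Proof of Lemma 7

The sum $Z(a)$ is quadratic in the independent variables $\zeta_u=(s(u),h(u))$. A random colouring, the usual device in decoupling arguments, lets us apply Lemma 11 at almost no cost. We then bound the resulting variance terms, and finally separate the two orientations of each pair.

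Fix $a$. For $u\ne v$, let $Y_{uv}=Y_{vu}$ be the sum of the terms $(u,v)$ and $(v,u)$ of $Z(a)$. It is centered given $\zeta_u$, and also given $\zeta_v$. Given either variable, the conditional mean of $Y_{uv}Y_{uv}^*$ is at most
$$W_{uv}=\frac2D\sum_{a'}\big(B_{uv}(a')B_{uv}(a')^*+B_{vu}(a')B_{vu}(a')^*\big).$$
Parseval's identity and the hypotheses give
$$W:=\sum_{u<v}W_{uv}=2\sum_f\sum_{u\ne v}P_{f,u}^*Q_{f,v}Q_{f,v}^*P_{f,u}\preceq4\tau I,\qquad\operatorname{tr}W=\frac{2\mu_2}D.$$
The same statements hold for $Y_{uv}^*Y_{uv}$, with analogous matrices $W'_{uv}$. Put $\nu=(4\tau)^{r/2-1}\operatorname{tr}W$. We repeatedly use the implication
$$0\preceq H_i\preceq4\tau I\ \text{ and }\ \sum_i\operatorname{tr}H_i\le\operatorname{tr}W\quad\Longrightarrow\quad\sum_i\operatorname{tr}H_i^{r/2}\le\nu.\tag{7}$$

**Colouring.** Colour the elements of $[d]$ independently and uniformly with $n=\lceil r/\eta\rceil+1$ colours. Let $Z'$ be the sum of the $Y_{uv}$ over unordered pairs with different colours. Then $Z(a)$ is the average of $\frac n{n-1}Z'$ over colourings, and $(\frac n{n-1})^r\le e^\eta$. By convexity, it suffices to bound $\mathbb E\|T+Z'\|_r^r$ for a fixed colouring and arbitrary $T$, at the cost of a factor $e^\eta$.

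Let $X_u$ be the sum of the $Y_{uv}$ over those $v$ whose colour is smaller than that of $u$. Given the variables of colours below $l$, the $X_u$ of colour $l$ are independent and centered. Apply Lemma 11 with $\eta/n$ in place of $\eta$, for $l=n,\dots,1$. This gives
$$\mathbb E\|T+Z'\|_r^r\le e^\eta\Big(\|T\|_r^r+\sum_u\mathbb E\|X_u\|_r^r\Big)+\Lambda\sum_l\mathbb E\sigma_l,$$
where $\sigma_l$ is the conditional variance term of colour $l$. Next apply Lemma 11 to each $X_u$, given $\zeta_u$. With (7),
$$\sum_u\mathbb E\|X_u\|_r^r\le(1+\eta)\sum_{u<v}\mathbb E\|Y_{uv}\|_r^r+\Lambda\nu.$$

**Variance terms.** Fix $l$. Let $u$ range over colour $l$, let $v$ range over smaller colours, and let $z,z'$ range over the $qD$ values of $\zeta_u$ and $\zeta_v$. Let $\widehat Y_v$ be the block column with blocks $(qD)^{-1/2}Y_{uv}(z,\zeta_v)$, indexed by $(u,z)$. One of the two terms of $\sigma_l$ is
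$$\operatorname{tr}\Big(\sum_u\mathbb E_{\zeta_u}X_u^*X_u\Big)^{r/2}=\Big\|\sum_v\widehat Y_v\Big\|_r^r.$$
The $\widehat Y_v$ are independent and centered, and $\widehat Y_v^*\widehat Y_v\preceq\sum_uW'_{uv}$. By (7), both $\sum_v\mathbb E\|\widehat Y_v\|_r^r$ and $\operatorname{tr}(\sum_v\mathbb E\widehat Y_v^*\widehat Y_v)^{r/2}$ are at most $\nu$.

Moreover $\sum_v\mathbb E\widehat Y_v\widehat Y_v^*=\mathcal Y\mathcal Y^*$, where $\mathcal Y$ has the block $(qD)^{-1}Y_{uv}(z,z')$ in position $((u,z),(v,z'))$. We have $\|\mathcal Y\|_2^2\le\operatorname{tr}W$. The vectors $\chi_f(s,h)=(qD)^{-1/2}s\,\omega^{fh}$ are orthonormal, and after reordering indices,
$$\mathcal Y=\sum_f\omega^{fa}\,\overline{\chi_f}\chi_f^\top\otimes(P_{f,u}^*Q_{f,v})_{u,v}+\sum_f\omega^{fa}\,\chi_f\chi_f^*\otimes(P_{f,v}^*Q_{f,u})_{u,v}.$$
Each sum is an orthogonal direct sum of matrices of Frobenius norm at most $\tau$. Thus $\|\mathcal Y\|^2\le4\tau^2\le4\tau$, and (7) gives $\operatorname{tr}(\mathcal Y\mathcal Y^*)^{r/2}\le\nu$.

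Lemma 11 now bounds $\mathbb E\|\sum_v\widehat Y_v\|_r^r$ by $\Lambda\nu$. The other term of $\sigma_l$ is handled by taking adjoints, which exchanges $P$ with $Q$ and $a$ with $-a$. Altogether, for every $a$ and $T$,
$$\mathbb E\|T+Z(a)\|_r^r\le(1+O(\eta))\Big(\|T\|_r^r+\sum_{u<v}\mathbb E\|Y_{uv}\|_r^r\Big)+\Lambda\nu.\tag{8}$$

**Separating the orientations.** By convexity, $\sum_{u<v}\mathbb E\|Y_{uv}\|_r^r\le2^{r-1}\mu_r/D$ for every $a$. This is the bound needed for (5).

For (4), let $a$ be uniform as well. Up to phases, $Y_{uv}$ is the sum of $T'=B_{uv}(a+x)$ and $X'=B_{vu}(a-x)$, where $x=h(v)-h(u)$. Each of $a+x$ and $a-x$ is uniform, and the pair takes any given value with probability at most $2/D^2$. Therefore
$$\mathbb EA(T',X')\le\mathbb E\operatorname{tr}\big[(T'T'^*)^{r/2-1}W_{uv}\big]+\mathbb E\operatorname{tr}\big[(T'^*T')^{r/2-1}W'_{uv}\big].$$
By the inequalities of Hölder and Young,
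$$2c_0\,\mathbb EA(T',X')\le\eta\,\mathbb E\|T'\|_r^r+\Lambda\big(\operatorname{tr}W_{uv}^{r/2}+\operatorname{tr}(W'_{uv})^{r/2}\big).$$
Phases do not affect $A$. So Lemma 10, including its bound on $L_T$, and (7) give
$$\frac1D\sum_a\sum_{u<v}\mathbb E\|Y_{uv}\|_r^r\le(1+2\eta)\frac{\mu_r}D+\Lambda\nu.$$
Insert the two bounds into (8), and replace $\eta$ by a small constant multiple of itself. Since $D\nu=2(4\tau)^{r/2-1}\mu_2$, this proves (4) and (5). $\square$
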